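# The Best Perception Coherence of a Lightweight Student from a Single Mini-Batch: A Cubic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how well a student with a small feature space can preserve the dissimilarity rankings of a teacher. We show that, for every teacher, one random mini-batch contains the answer. Place $B$ sampled inputs anywhere in an $m$-dimensional feature space. With high probability, whatever perception coherence this configuration has, some $m$-dimensional student has the same coherence on the whole distribution, up to $O(m^{3/2}\log^2B/\sqrt B)$. The result covers the cosine and Euclidean dissimilarities, and every dissimilarity of bounded algebraic complexity. It needs no margin or smoothness and does not depend on the dimension of the teacher. Over this class of dissimilarities, we prove a lower bound that matches up to logarithms. The batch size needed for accuracy $\varepsilon$ is therefore $\widetilde\Theta(m^3/\varepsilon^2)$, although counting parameters suggests $m/\varepsilon^2$. For students with $b$-bit features, it is $\widetilde\Theta(b^2/\varepsilon^2)$.

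## 1 Introduction

**Ranking-based transfer and the capacity question.** A small student can rarely reproduce the feature geometry of a large teacher. Nguyen et al. (2026) therefore ask it only to order the inputs around each reference point as the teacher does. They measure the agreement by the *perception coherence*. Their experiments show that coherence falls as the student shrinks, and they leave open how the attainable coherence depends on capacity. We take capacity to be the size of the feature space, which sets the cost of storing and searching the features.

**What a mini-batch reveals.** For a fixed student, Nguyen et al. show that a batch of size $B$ estimates the coherence at rate $B^{-1/2}$. The capacity question concerns the *best* student. A natural experiment is to draw one batch, treat its features as free variables, and optimize them. However, this fits $Bm$ parameters and places no input outside the batch. Uniform convergence does not help, since a student can be perfect on the batch and useless elsewhere.

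**Motivation and an overview of our method.** We prove that the experiment is nevertheless valid. We move the mass of the batch configuration, in small steps, onto a sample twice as large, and then repeat. The error depends on how much better the batch points can be placed than fresh points, against a given background. Such a background can be summarized by about $m$ landmarks. Each landmark has $m$ coordinates, and each coordinate matters to about $m$ bits. This gives $m^3$, and we show that all three factors can occur together.

Our contributions are the following.

- We prove that every batch configuration is matched by a student on the whole distribution, in the same feature space (Theorem 4.1). This holds for all Lipschitz rank losses, including the triplet error.
- We deduce that the best attainable coherence can be approximated at a cost independent of the size of the data set and of the dimension of the teacher (Corollary 4.1).
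- We show that the bound is optimal, up to logarithms, jointly in the batch size and the capacity (Theorem 4.2). This uses a specially designed dissimilarity. For Euclidean students and the triplet error, we prove the weaker lower bound $\sqrt{m/B}$ (Proposition 4.1).

## 2 Related Work

**Relational distillation.** Passalis & Tefas (2018) and Park et al. (2019) transfer relations between inputs, which allows the two models to have different dimensions. Nguyen et al. (2026) keep only the ranks. Their guarantees concern a given student.

**Dimension of ordinal embeddings.** Preserving all comparisons among $n$ points can require dimension $\Omega(n)$ (Bilu & Linial, 2005; Chatziafratis & Indyk, 2024). Arvanitakis et al. (2026) give sparse sets of triplets whose accuracy collapses in low dimension. They also show that the best accuracy on general triplet sets is hard to approximate under the Unique Games Conjecture. Sao (2026) studies rankings under random projections of Gaussian data. Alon et al. (2024) count the triplets needed to learn an embedding of $n$ fixed items, and this number grows with $n$. Approximation algorithms exist for dense triplets on the line (Fan et al., 2020) and for metric objectives (Anderson et al., 2025). We estimate the ordinal optimum of each individual teacher, in any dimension.

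**Sampling dense optimization problems.** The closest results estimate the optimum of a dense constraint satisfaction problem from a random set of variables (Goldreich et al., 1998). Samples of size about $\varepsilon^{-4}$ were shown to suffice by Alon et al. (2003), Rudelson & Vershynin (2007) and Mathieu & Schudy (2008). The optimal size $O(\varepsilon^{-2})$ was recently obtained for Max-Cut (Bender & Krauthgamer, 2026; He, 2026). See also Bei & Wu (2026) for constant-size alphabets and Barak et al. (2011) for larger ones, which we discuss in Remark B.1. The rate $B^{-1/2}$ is thus not new for finite alphabets. Our features range over a continuum, the comparisons are discontinuous, and the coherence is not a sum of constraints. Our main concern is the dependence on capacity.

**Testing geometric properties.** Parnas & Ron (2003) test whether given distances are Euclidean. Gishboliner & Shapira (2017) test every fixed semi-algebraic graph property with $\mathrm{poly}(1/\varepsilon)$ samples, where the exponent depends on the property. We know of no earlier bound for the optimal ordinal error that is polynomial in both $m$ and $1/\varepsilon$.

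**Borrowed ideas.** Our extension step combines the gradual replacement of Goldreich et al. and Mathieu & Schudy with the minimax proof of the dense model theorem (Reingold et al., 2008; Gowers, 2010). Our covering bound uses Maurey's sampling argument. The lower bound combines the Merlin–Arthur protocol of Aaronson & Wigderson (2009), bit extraction (Bartlett et al., 1998), and a variant of the robustly self-ordered graphs of Goldreich & Wigderson (2021).

## 3 Our method

### 3.1 Student spaces and other notions

Inputs follow a distribution $\mathcal D$ on $\mathcal X$. The teacher is a symmetric dissimilarity $d_1$ on $\mathcal X$. A *student space* is a non-empty set $\mathcal F$ with a symmetric dissimilarity $d_{\mathcal F}$. We write the two comparisons as
$$T(x,x',x'')=\operatorname{sign}\big(d_1(x,x')-d_1(x,x'')\big),\qquad S(u,u',u'')=\operatorname{sign}\big(d_{\mathcal F}(u,u')-d_{\mathcal F}(u,u'')\big).$$

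**Definition 3.1 (Capacity).** A student space has *dimension $m$ and complexity $r$* if $\mathcal F\subseteq\mathbb R^m$, and if membership in $\mathcal F$ and the value of $S$ are each determined by the signs of at most $r$ polynomials of degree at most $r$. It is a *$b$-bit space* if $|\mathcal F|\le2^b$, with $d_{\mathcal F}$ arbitrary.

Euclidean space, the unit sphere with the cosine dissimilarity, and the hyperboloid model of hyperbolic space all have complexity 2.

A *student* is a measurable map $f:\mathcal X\to\mathcal F$. Put $d_2(x,x')=d_{\mathcal F}(f(x),f(x'))$ and $F_i(x,x')=\mathbb P_X(d_i(x,X)\le d_i(x,x'))$. The global perception coherence is $1-\mathrm{DC}(f)$, where
$$\mathrm{DC}(f)=\mathbb E_{X,X'}\big|F_1(X,X')-F_2(X,X')\big|.$$

We treat a wider family of losses. A *located point* is a pair $a=(x,u)\in\mathcal X\times\mathcal F$. Three located points have the *type*
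$$t(a,a',a'')=\big(T(x,x',x''),\,S(u,u',u'')\big)\in\{-1,0,1\}^2.$$
For a probability measure $\nu$ on located points, let $p_\nu(a,a')\in\mathbb R^9$ be the law of this type when $a''\sim\nu$.

**Definition 3.2 (Rank loss).** Let $\psi$ map laws on the nine types to $[0,1]$, with $|\psi(p)-\psi(p')|\le\|p-p'\|_1$. Set
$$\Phi(\nu)=\iint\psi\big(p_\nu(a,a')\big)\,d\nu(a)\,d\nu(a').$$
The loss $L(f)$ is the value of $\Phi$ at the law of $(X,f(X))$, and $L^*=\inf_fL(f)$.

**Remark 3.1.** The choice $\psi(p)=|p(t_1\ge0)-p(t_2\ge0)|$ gives exactly $\mathrm{DC}$, ties included. Half its square gives the squared rank loss. The choice $\psi(p)=\sum_t\frac12(1-t_1t_2)p(t)$ gives the *triplet error*.

### 3.2 Fitting a free configuration on one mini-batch

Let $X_1,\dots,X_B$ be i.i.d. with law $\mathcal D$. For a configuration $\mathbf u\in\mathcal F^B$, define
$$\widehat L_B(\mathbf u)=\Phi\Big(\frac1B\sum_i\delta_{(X_i,u_i)}\Big),\qquad \widehat L_B^*=\min_{\mathbf u}\widehat L_B(\mathbf u).$$
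For $L=\mathrm{DC}$, the first quantity is the empirical estimator of Nguyen et al. Our estimate of $L^*$ is $\widehat L^*_B$. One side of its analysis is elementary.

**Proposition 3.1.** $\mathbb E\widehat L_B^*\le L^*+8/\sqrt B$.

*Proof.* Fix $f$ and put $a_i=(X_i,f(X_i))$. Let $\nu$ be the law of $a_i$ and $\hat\nu$ the empirical law. For $i\ne j$, condition on $a_i,a_j$. These two points contribute at most $4/B$ to $\|p_{\hat\nu}(a_i,a_j)-p_\nu(a_i,a_j)\|_1$. The others are independent and contribute at most $\sum_t\sqrt{p_\nu(a_i,a_j)(t)/B}\le3/\sqrt B$ in expectation. The pairs with $i=j$ have mass $1/B$. Hence $\mathbb E\Phi(\hat\nu)\le L(f)+8/\sqrt B$. ∎

## 4 Theoretical aspects

Section 4.1 bounds how optimistic the batch can be. Section 4.2 shows that this bound is optimal. We need a single assumption.

**Assumption 4.1.** The function $d_1$ is jointly measurable, and $\mathcal D$ has no atoms.

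If $\mathcal D$ has atoms, one replaces $\mathcal X$ by $\mathcal X\times[0,1]$. This amounts to allowing randomized students.

### 4.1 From one mini-batch to the whole distribution

For $B\ge2$, set
$$\varepsilon_B=\frac{m^{3/2}\log^2B}{\sqrt B}\ \text{ in dimension } m,\qquad \varepsilon_B=\frac{(b+\log B)\log B}{\sqrt B}\ \text{ for a $b$-bit space}.$$
Throughout, $C$ denotes constants that depend only on the complexity $r$. They are absolute for $b$-bit spaces.

**Theorem 4.1 (Extension of batch configurations).** Consider any teacher, any student space as in Definition 3.1, and any rank loss. Let $0<\gamma<1$ and
$$\varepsilon=C\Big(\varepsilon_B+\sqrt{\log(2/\gamma)/B}\Big).$$
With probability at least $1-\gamma$, both statements below hold.

1. **Extension.** For every $\mathbf u\in\mathcal F^B$, there is a student $f:\mathcal X\to\mathcal F$ with $|L(f)-\widehat L_B(\mathbf u)|\le\varepsilon$.
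2. **Capacity.** $|\widehat L_B^*-L^*|\le\varepsilon$.

The proof is in Appendix A.

**Discussion.** The first statement holds for all configurations at once. Any optimizer may therefore be run on the batch, and the value that it reaches certifies what the feature space can do on the whole distribution. The student needs no additional dimension, although it generally uses feature vectors that do not occur in $\mathbf u$.

**Corollary 4.1.** For cosine or Euclidean students of dimension $m$, the best perception coherence can be estimated within $\varepsilon$, with probability $0.99$, from the teacher's rankings on $\widetilde O(m^3/\varepsilon^2)$ random inputs. The computation takes $\exp(\widetilde O(m^4/\varepsilon^2))$ arithmetic operations.

*Proof.* The value $\widehat L_B(\mathbf u)$ depends only on the signs of $O(B^3)$ quadratic polynomials in $Bm$ variables. All realizable sign vectors can be listed in $B^{O(Bm)}$ operations (Basu, 2014, Theorem 2.16). ∎

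### 4.2 Optimality of the batch size

A batch has about $B^2$ dissimilarities and $Bm$ free parameters, which suggests an error of order $\sqrt{m/B}$. This is false in general.

**Theorem 4.2 (Matching lower bounds).** Let $L=\mathrm{DC}$. There are absolute constants $c>0$ and $n_0$ with the following properties.

1. **Real features.** For every $m\ge n_0$, there are a teacher and a student space of dimension $m$ and complexity 18 such that, for all $B\ge n_0$,
$$L^*-\mathbb E\widehat L_B^*\ge c\min\Big\{1,\frac{m^{3/2}}{\sqrt B}\Big\}.$$
2. **Quantized features.** For every $b\ge n_0$, there are a teacher and a $b$-bit space such that, for all $B\ge n_0$,
$$L^*-\mathbb E\widehat L_B^*\ge c\min\Big\{1,\frac{b}{\sqrt B\,\log b}\Big\}.$$

The proof is in Appendix B. The features of a batch can jointly store a table of about $m^3$ bits, and each point can look up one of them. Choosing the table after seeing the batch produces the overfitting.

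For Euclidean students, the dependence on $B$ is still optimal up to logarithms, and $B$ must grow at least linearly with $m$.

**Proposition 4.1.** Let $L$ be the triplet error, and let $\mathcal F=\mathbb R^m$ be Euclidean. For $m\ge2$ and $B\ge4m$, some teacher satisfies $L^*-\mathbb E\widehat L_B^*\ge c\sqrt{m/B}$, where $c>0$ is absolute.

The proof is in Appendix C.

## 5 Scope and Practical Considerations

**Scope.** We constrain the feature space and leave the encoder free. Theorem 4.1 does not say that a small network computes the extended student. The guarantee is additive and concerns hard ranks, so it does not control the first few nearest neighbors.

**Practical guidance.** The batch optimum separates two causes of low coherence. If it is poor, then no encoder can do much better in that feature space. If a batch configuration clearly beats the trained student, then the limit lies in the encoder or its training. A heuristic optimizer can certify only the second conclusion. Our constants are not optimized and should not be read as recommended batch sizes.

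## 6 Discussion and Conclusion

For every teacher, the coherence that a feature space can reach on the whole distribution is, up to $\varepsilon$, the coherence that it can reach on one batch. In the worst case this requires $\widetilde\Theta(m^3/\varepsilon^2)$ inputs for $m$ real coordinates, and $\widetilde\Theta(b^2/\varepsilon^2)$ inputs for $b$ bits.

**What remains open?** We do not know whether the cube is needed for the cosine or Euclidean dissimilarity. For Euclidean students, we only place the exponent of $m$ between 1 and 3. Our lower bounds also concern the batch optimum, and another estimator of $L^*$ might need fewer inputs.

## Appendix A. Proof of Theorem 4.1

Let $X_1,X_2,\dots$ be i.i.d., and write $(i,u)$ for the located point $(X_i,u)$. An *assignment on $[n]$* is a finitely supported probability measure on $[n]\times\mathcal F$ whose first marginal is uniform. Define
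$$\Gamma_n=\sup_{\nu\text{ assignment on }[n]}\ \inf_f|\Phi(\nu)-L(f)|.$$
This variable, like $D_n$ below, depends only on a finite table of teacher comparisons. It is therefore measurable.

For a signed measure $\Delta$, let $\|\Delta\|$ be the total mass of $|\Delta|$, and define $p_\Delta$ by linearity. Let $\Phi'$ be the functional obtained by replacing $T$ with any measurable $T':\mathcal X^3\to\{-1,0,1\}$. Definition 3.2 gives
$$|\Phi(\nu)-\Phi'(\nu)|\le2\,\nu^{\otimes3}(T\ne T'),\qquad|\Phi'(\nu)-\Phi'(\nu')|\le3\|\nu-\nu'\|.\tag{1}$$

*Proof of the theorem.*

**Step 1: Double the sample.** Lemmas A.1 and A.2 give $\mathbb E\Gamma_n\le\mathbb E\Gamma_{2n}+C\varepsilon_n$. Since $\varepsilon_{2^jB}\le(j+1)^22^{-j/2}\varepsilon_B$, summing over $j$ yields
$$\mathbb E\Gamma_B\le C\varepsilon_B+\limsup_n\mathbb E\Gamma_n.$$

**Step 2: Pass to the distribution.** Fix $\eta>0$. Measurable subsets of $\mathcal X^3$ can be approximated by finite unions of rectangles. So there are a finite partition $\mathcal A$ of $\mathcal X$ and a function $T'$, constant on products of cells, with $\mathcal D^{\otimes3}(T\ne T')\le\eta$.

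Given an assignment $\nu$ on $[n]$, choose $f$ so that on each cell its law is the conditional law of the feature under $\nu$. This is possible because $\mathcal D$ has no atoms. On cells without sample points, let $f$ be constant. The value of $\Phi'$ depends only on the joint law of the cell and the feature. With $\mathcal D_n$ the empirical distribution, (1) therefore gives
$$\Gamma_n\le2\mathcal D_n^{\otimes3}(T\ne T')+3\sum_{A\in\mathcal A}|\mathcal D_n(A)-\mathcal D(A)|+2\eta.$$
The expectation of the right side is at most $4\eta+6/n+3\sqrt{|\mathcal A|/n}$. Hence $\mathbb E\Gamma_n\to0$, and $\mathbb E\Gamma_B\le C\varepsilon_B$.

**Step 3: Concentrate.** By (1), replacing one input changes each of $\Gamma_B$ and $\widehat L^*_B$ by at most $6/B$. McDiarmid's inequality for $\Gamma_B$ gives the first statement, which implies $L^*\le\widehat L_B^*+\varepsilon$. The same inequality for $\widehat L_B^*$, together with Proposition 3.1, gives the reverse bound. ∎

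### A.1 Extending to twice as many points

Let $\rho$ be any finitely supported probability measure on $[2n]\times\mathcal F$. Put
$$g_\rho(a)=\int\big[\psi(p_\rho(a,a'))+\psi(p_\rho(a',a))\big]\,d\rho(a').$$
A *score based on $\rho$* is a function
$$\theta(a)=\alpha\,g_\rho(a)+\iint\lambda_{a',a''}\big(t(a',a'',a)\big)\,d\rho(a')\,d\rho(a''),\tag{2}$$
where $\alpha\in[-1,1]$ and $\lambda_{a',a''}\in[-1,1]^9$ for each pair in the support of $\rho$. A score takes finitely many values, all in $[-3,3]$. Let $\theta^*(i)=\max_{u\in\mathcal F}\theta(i,u)$, and define
$$D_n=\sup_\theta\Big[\frac1n\sum_{i\le n}\theta^*(i)-\frac1{2n}\sum_{i\le2n}\theta^*(i)\Big].$$
The supremum runs over all $\rho$ and all scores based on $\rho$.

**Lemma A.1.** For every assignment $\nu$ on $[n]$ and every integer $K\ge1$, there is an assignment $\nu'$ on $[2n]$ with $|\Phi(\nu')-\Phi(\nu)|\le D_n+12/K$. In particular, $\Gamma_n\le\Gamma_{2n}+D_n$.

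*Proof.* For a signed measure $\Delta$, set
$$\|\Delta\|_\rho=\Big|\int g_\rho\,d\Delta\Big|+\iint\|p_\Delta\|_1\,d\rho\,d\rho=\max_{\theta\text{ based on }\rho}\int\theta\,d\Delta.$$

**1. One small step.** Suppose that $\rho'=\rho+h\Delta$ is a probability measure, with $h>0$ and $\|\Delta\|\le2$. Write
$$\Phi(\rho')-\Phi(\rho)=\iint[\psi(p_{\rho'})-\psi(p_\rho)]\,d\rho'd\rho'+\iint\psi(p_\rho)\,d(\rho'^{\otimes2}-\rho^{\otimes2}).$$
The first term is at most $h\iint\|p_\Delta\|_1\,d\rho'd\rho'$ in absolute value. Since $\|p_\Delta\|_1\le2$ and $\|\rho'^{\otimes2}-\rho^{\otimes2}\|\le4h$, replacing $\rho'$ by $\rho$ here costs at most $8h^2$. The second term equals $h\int g_\rho\,d\Delta$ up to $4h^2$. Thus
$$|\Phi(\rho')-\Phi(\rho)|\le h\|\Delta\|_\rho+12h^2.\tag{3}$$

**2. Choice of direction.** Fix $\rho$. A score based on $\rho$ depends on $u$ only through its comparisons with the features in the support of $\rho$. Let $\mathcal F_0\subseteq\mathcal F$ be a finite set that realizes every possible pattern of these comparisons. The assignments $\pi$ on $[2n]$ with features in $\mathcal F_0$ form a polytope, and so do the parameters $(\alpha,\lambda)$. By the minimax theorem,
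$$\min_\pi\|\nu-\pi\|_\rho=\max_\theta\Big[\int\theta\,d\nu-\frac1{2n}\sum_{i\le2n}\theta^*(i)\Big]\le D_n.$$
The last inequality holds because $\nu$ has uniform marginal on $[n]$. Call a minimizer $\pi(\rho)$.

**3. Iteration.** Let $\rho_0=\nu$ and $\rho_{j+1}=\rho_j+(\pi(\rho_j)-\nu)/K$. Then
$$\rho_j=\Big(1-\frac jK\Big)\nu+\frac1K\sum_{l<j}\pi(\rho_l)$$
is a probability measure for $j\le K$, and $\nu'=\rho_K$ is an assignment on $[2n]$. By (3), each of the $K$ steps changes $\Phi$ by at most $D_n/K+12/K^2$. ∎

### A.2 Uniform control of the scores

For a list $\mathbf v\in\mathcal F^\ell$, the *position* of $u\in\mathcal F$ is the array
$$\big(S(u,v_j,v_l),\ S(v_j,u,v_l),\ S(v_j,v_l,u)\big)_{j,l\le\ell}.$$
Let $\Sigma(\mathbf v)$ be the set of positions of all $u\in\mathcal F$.

**Lemma A.2.** $\mathbb ED_n\le C\varepsilon_n$ for $n\ge2$.

*Proof.* In dimension $m$, put $A_1=m\log n$ and $A_2=m^2\log n$. For a $b$-bit space, put $A_1=A_2=b+\log n$. In both cases $\varepsilon_n=\sqrt{A_1A_2/n}\,\log n$. We may assume $A_1\le n$, since otherwise the claim is trivial.

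For lists of length $\ell\le Cn^2$, the following counts hold. They are immediate for $b$-bit spaces and follow from Lemma A.3 in dimension $m$.

- (a) For each $\mathbf v$, there are at most $e^{CA_1}$ positions, and at most $e^{CA_1}$ vectors $(S(u,u',v_j))_j$ as $u,u'$ vary.
- (b) As $\mathbf v$ varies, there are at most $e^{C\ell A_2}$ different sets $\Sigma(\mathbf v)$.

We also use a standard consequence of symmetrization and Massart's lemma. Suppose that a class of functions bounded by 2, on a finite probability space, has at most $G$ restrictions to any $s$ points. Then there are $s$ points whose averages approximate all the expectations within $C\sqrt{\log(2G)/s}$.

Fix $\delta\in[n^{-1/2},1]$ and $s=\lceil A_1/\delta^2\rceil$.

**1. Replace a score by landmarks.** Given a score (2), we apply the sampling fact three times.

First consider the functions $a''\mapsto\mathbf 1\{t(a,a',a'')=\tau\}$, indexed by $a,a',\tau$. By (a), they have at most $9(2n)^2e^{CA_1}$ restrictions. So an empirical measure $\hat\rho$ on $s$ points satisfies
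$$\sup_{a,a'}\|p_{\hat\rho}(a,a')-p_\rho(a,a')\|_1\le C\delta.$$

Next fix $\hat\rho$, and consider the functions $a'\mapsto\psi(p_{\hat\rho}(a,a'))+\psi(p_{\hat\rho}(a',a))$, indexed by $a$. A restriction to $s$ points is determined by the index of $a$ and by its position relative to $2s$ features. We obtain points $c_1,\dots,c_s$ whose averages approximate the $\rho$-integrals within $C\delta$.

Finally draw $(a',a'')\sim\rho^{\otimes2}$, and then $\xi\in\{\pm1\}^9$ with conditional mean $\lambda_{a',a''}$. On this probability space consider the functions $\xi(t(a',a'',a))$, indexed by $a$. The same count applies and gives triples $(a_j',a_j'',\xi_j)$ for $j\le s$.

Altogether $\sup_a|\theta(a)-\hat\theta(a)|\le C\delta$, where
$$\hat\theta(a)=\frac{\hat\alpha}s\sum_j\big[\psi(p_{\hat\rho}(a,c_j))+\psi(p_{\hat\rho}(c_j,a))\big]+\frac1s\sum_j\xi_j\big(t(a_j',a_j'',a)\big)$$
and $\hat\alpha$ is $\alpha$ rounded to a multiple of $\delta$. Hence $\max_i|\theta^*(i)-\hat\theta^*(i)|\le C\delta$.

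**2. Count the approximations.** The function $\hat\theta$ involves $4s$ landmarks. Fix their indices, the vectors $\xi_j$, and $\hat\alpha$. There are at most $e^{Cs\log n}$ such choices. Then $\hat\theta(i,u)$ is a fixed function of $i$ and of the position of $u$ relative to the list $\mathbf v$ of landmark features. Consequently the vector $\hat\theta^*$ depends on $\mathbf v$ only through $\Sigma(\mathbf v)$.

By (b), the set of all vectors $\theta^*\in\mathbb R^{2n}$ has a $C\delta$-cover, in the supremum norm, whose size has logarithm at most
$$CsA_2\le CA_1A_2/\delta^2.$$

**3. Symmetrize.** Permuting the sample permutes the coordinates of this set of vectors in the same way. Exchanging each pair $X_i,X_{i+n}$ at random preserves the law of the sample. With independent uniform signs $\sigma_i$, we thus have
$$\mathbb ED_n=\frac1{2n}\,\mathbb E\sup_\theta\sum_{i\le n}\sigma_i\big(\theta^*(i)-\theta^*(i+n)\big).$$
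Conditionally on the sample, Dudley's entropy bound shows that this is at most
$$\frac C{\sqrt n}+\frac C{\sqrt n}\int_{n^{-1/2}}^1\frac{\sqrt{A_1A_2}}{\delta}\,d\delta\le C\varepsilon_n.\qquad∎$$

### A.3 Technical lemma

We use two results of real algebraic geometry. In both, $d\ge2$.

**Fact 1** (see Basu, 2014, Theorem 2.17). For $s$ polynomials of degree at most $d$ in $k$ variables, the sets on which their sign vector is constant have at most $(O(sd))^k$ connected components in total.

**Fact 2** (block elimination; Basu et al., 2006, Algorithm 14.1 and its complexity analysis). Let $\mathcal P$ consist of $s$ polynomials of degree at most $d$ in $(u,y)\in\mathbb R^k\times\mathbb R^{k'}$. There is a family of at most $(sd)^{O(k)}$ polynomials in $y$, of degree $d^{O(k)}$, with the following property. On each connected component of each of its sign conditions, the set $\{\operatorname{sign}\mathcal P(u,y):u\in\mathbb R^k\}$ does not depend on $y$.

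**Lemma A.3.** In dimension $m$ and for $\ell\ge2$, the two counts in (a) are at most $\ell^{Cm}$, and the count in (b) is at most $\ell^{Cm^2\ell}$.

*Proof.* Membership of $u$ in $\mathcal F$ and its position are determined by the signs of at most $3r\ell^2+r$ polynomials of degree at most $r$ in $(u,\mathbf v)$. For fixed $\mathbf v$, Fact 1 in $m$ variables bounds the number of positions. Fact 1 in $2m$ variables bounds the second count in (a).

For (b), apply Fact 2 with $y=\mathbf v\in\mathbb R^{m\ell}$. It gives $\ell^{Cm}$ polynomials of degree at most $\ell^{Cm}$. By Fact 1, their sign conditions have at most $(\ell^{Cm})^{m\ell}$ components. The component containing $\mathbf v$ determines $\Sigma(\mathbf v)$. ∎

## Appendix B. Proof of Theorem 4.2

*Proof.* We treat real features first. Let $k$ be large, $J=10^6$ and $\kappa=2/J$.

**Step 1: The teacher.** An *address* is a triple $q=(s,j,l)\in[k]^3$, and $M=k^3$ is the number of addresses. The set of *identities* is $I=[k]^3\times\{0,\dots,J-1\}$, of size $n=JM$.

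- The identities $(q,0)$ and $(q,1)$ are *rows*.
- The identities $(q,2)$ and $(q,3)$ are *columns*. They receive distinct numbers $y\in\{k+1,\dots,k+2M\}$.
- All other identities are *padding*.

Let $\mathcal D$ be uniform on $\mathcal X=I\times[0,1]$. Rows and columns then each have mass $\kappa$. Take the graph $G$ on $I$ from Lemma B.1. Set $d_1=0$ between inputs with adjacent identities, and $d_1=1$ otherwise.

**Step 2: The student space.** A feature consists of a *claimed identity*, a vector $g\in\mathbb R^k$, and bits $z\in\{0,1\}^k$. If it claims the row $(s,j,l,\beta)$, we read $g$ as a polynomial of degree less than $k$ and require
$$g(j)=\sum_{i=1}^k2^{i-1}z_i,\qquad z_l=\beta.\tag{4}$$
This feature *conflicts* with a feature that claims the column numbered $y$, and has vector $g'$, if $g(y)\ne g'_s$. There are no other conflicts. Set $d_{\mathcal F}=0$ when the claimed identities are adjacent and there is no conflict, and $d_{\mathcal F}=1$ otherwise.

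Encode an identity by four one-hot vectors. A feature then has $5k+J$ coordinates, and any function of an identity is a polynomial of degree at most 4. Membership in $\mathcal F$ is the vanishing of one sum of squares of degree at most 10. The difference $g(y)-g'_s$, taken in either order of the two features and set to zero on other pairs, is a polynomial $W$ of degree at most 9. Finally, $d_{\mathcal F}=0$ exactly when $1-G+W^2=0$, where $G$ is the adjacency indicator of the claims. The complexity is thus at most 18. We take $k=\lfloor(m-J)/5\rfloor$ and pad with zero coordinates.

**Step 3: The loss at one reference point.** Let $A$ and $A'$ be the sets at dissimilarity 0 from $x$ for the teacher and the student. Then $F_1(x,\cdot)$ equals $\mathcal D(A)$ on $A$ and 1 elsewhere, and similarly for $F_2$ and $A'$. Write $\ell(A,A')=\mathbb E|F_1(x,X)-F_2(x,X)|$ and $h(\rho)=\rho-\rho^2$. We need three observations.

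- (i) If $A'\subseteq A$ and $\rho=\mathcal D(A\setminus A')$, then $\ell=\rho(\mathcal D(A)-\rho)+(1-\mathcal D(A))\rho=h(\rho)$. This also holds for empirical measures.
- (ii) Changing $A'$ on a set of mass $\lambda$ changes $\ell$ by at most $2\lambda$.
- (iii) $\ell\ge\mathcal D(A\triangle A')/18$.

For (iii), recall that $1/3\le\mathcal D(A)\le2/3$. If $\mathcal D(A')\le5/6$, then $|F_1-F_2|\ge1/6$ on $A\triangle A'$. Otherwise the same bound holds on all of $A$.

**Step 4: False claims do not help.** Let the inputs to which $f$ gives a false identity have mass $\lambda$. Let $f'$ be obtained by giving each of them a fixed feature with its true identity.

Draw independent uniform $\omega_i\in[0,1]$, and let $\varphi(i)$ be the identity claimed by $f(i,\omega_i)$. On average $\varphi$ moves $\lambda n$ vertices. Every pair counted in Lemma B.1 contains a moved vertex. On such a pair $d_1\ne d_2$, because no conflict is possible there. Averaging over $\omega$ gives
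$$\mathcal D^{\otimes2}\{(x,x'):x\text{ has a false identity},\ d_1(x,x')\ne d_2(x,x')\}\ge\lambda/2400.$$

By (iii), reference points with a false identity contribute at least $\lambda/43200$ to $L(f)$. By (i), they contribute at most $\kappa\lambda$ to $L(f')$. The remaining padding points contribute nothing to $L(f')$. By (ii), the contribution of the remaining rows and columns changes by at most $4\kappa\lambda$. Therefore
$$L(f)-L(f')\ge\lambda/43200-5\kappa\lambda\ge0.$$

**Step 5: The optimum on the distribution.** We may now assume that all claims are true. By (i), $L(f)=\mathbb E\,h(\rho(X))$, where $\rho(x)\le\kappa$ is the mass of the inputs in conflict with $x$. Put
$$w_0=\kappa/2,\qquad c_0=\kappa-(k-1)/n,\qquad\Psi(w,c)=w\,h(c)+c\,h(w).$$

Call $x=(q,0,\omega)$ and $x'=(q,1,\omega)$ *twins*. Counting each pair once, the twin pairs have mass $w_0$. By (4) and the uniqueness of binary expansions, twins carry different polynomials. These agree at no more than $k-1$ column numbers. So the columns in conflict with at least one of the twins have mass at least $c_0$.

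The function $h$ is concave and increasing on $[0,1/2]$, with $h(0)=0$. Hence $h(\rho(x))+h(\rho(x'))\ge h(c_0)$, and the rows contribute at least $w_0h(c_0)$.

For a column input $x$, let $\sigma(x)\le w_0$ be the mass of the twin pairs with a member in conflict with $x$. Then
$$h(\rho(x))\ge h(\sigma(x))\ge\sigma(x)\,h(w_0)/w_0.$$
By Fubini's theorem, the integral of $\sigma$ over the columns is at least $w_0c_0$. The columns therefore contribute at least $c_0h(w_0)$, and
$$L^*\ge\Psi(w_0,c_0).\tag{5}$$

**Step 6: A better configuration on the batch.** Give every batch point its true identity. Let $Z_q$ be the number of sampled rows $(q,1)$ minus the number of sampled rows $(q,0)$. Put $\beta(q)=\mathbf 1\{Z_q\ge0\}$. For each $s$, let $g^s$ be the polynomial of degree less than $k$ with
$$g^s(j)=\sum_l2^{l-1}\beta(s,j,l)\quad\text{for all }j\in[k].$$
Fix a set $Y$ of $k-1$ column numbers, and choose the features as follows.

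- The column numbered $y$ gets the vector $(g^s(y))_{s\le k}$.
- A *majority row* $(s,j,l,\beta(s,j,l))$ gets $g^s$ and the bits $\beta(s,j,\cdot)$.
- Any other row $(s,j,l,\cdot)$, called a *minority row*, gets these bits with the $l$-th one flipped. Its polynomial is $g^s(t)+\xi\prod_{y\in Y}(t-y)$, with $\xi\ne0$ chosen so that (4) holds.

The conflicts are exactly the pairs of a minority row and a column outside $Y$. Let $\hat w$ and $\hat c$ be the empirical masses of these two sets. By (i), the batch loss is $\Psi(\hat w,\hat c)$.

We have $\mathbb E|\hat c-c_0|\le1/(2\sqrt B)$ and $\mathbb E\hat w=w_0-\frac M{2B}\mathbb E|Z_q|$. With $\Lambda=\kappa B/M$, we also have $\mathbb EZ_q^2=\Lambda$ and $\mathbb EZ_q^4\le\Lambda+3\Lambda^2$. Hölder's inequality gives $\mathbb E|Z_q|\ge\Lambda/\sqrt{1+3\Lambda}$.

On $[0,1]^2$, the function $\Psi$ is 2-Lipschitz in $c$ and concave in $w$. Moreover $\partial_w\Psi(w_0,c_0)\ge h(c_0)\ge\kappa/4$. Together with (5), this gives
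$$L^*-\mathbb E\widehat L_B^*\ \ge\ \frac{\kappa^2}{8\sqrt{1+3\kappa B/M}}-\frac1{\sqrt B}\ \ge\ \frac{\kappa^2}{32}\min\Big\{1,\sqrt{M/B}\Big\},$$
provided that $\min\{B,M\}\ge(32/\kappa^2)^2$. Since $M=k^3$, the first statement follows.

**Step 7: Quantized features.** Use addresses $(s,j)\in[k]^2$, so that $M=k^2$. Replace $\mathbb R$ by a prime field $\mathbb F_p$ with $k+2M<p\le2(k+2M)$. Remove the bits $z$, and replace (4) by $g(j)=\beta$. Steps 3 to 6 apply as before, with $g^s(j)=\beta(s,j)$. The space has at most $Jk^2p^k$ features, so we can take $k$ of order $b/\log b$. ∎

**Remark B.1.** The rows and columns of Step 7 also define a dense binary constraint problem over the alphabet $\mathbb F_p^k$. Each row–column pair asks for $g(j)=\beta$ and no conflict. The twin argument bounds its value by $1/2+o(1)$. On a growing random sample of $o(k^2)$ variables, few twins appear together and the value is $1-o(1)$. Theorem 4.1 in the arXiv version of Barak et al. (2011) states a sample size linear in the logarithm of the alphabet size. This example shows that such a bound cannot hold uniformly over alphabets.

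### B.1 Technical lemma

**Lemma B.1.** For large $n$, there is a graph $G$ on $I$ with the following properties.

1. It contains all loops and all row–column edges, and all its degrees lie in $[n/3,2n/3]$.
2. If a map $\varphi:I\to I$ moves $t$ vertices, then at least $tn/2400$ pairs $e$ of distinct vertices have $G(e)\ne G(\varphi(e))$, with $\varphi(e)$ not a row–column pair.

*Proof.* Include each remaining edge independently with probability $1/2$. The degree condition holds with probability $1-o(1)$.

Fix $\varphi$ with $t\ge1$. Call $e$ *usable* if $\varphi(e)\ne e$ and neither $e$ nor $\varphi(e)$ is a row–column pair. We claim that at least $tn/200$ pairs are usable.

If $t\le n/2$, pair each moved vertex with any of the at least $n/4$ unmoved padding vertices. If $t>n/2$, then at least $n/4$ padding vertices move. Among them, some $n/8$ are all mapped outside the rows, or all mapped outside the columns. Every pair of these is usable unless $\varphi$ swaps it, which gives at least $n^2/200$ pairs.

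Join each usable $e$ to $\varphi(e)$ when the latter is usable. All out-degrees are at most 1, so this graph is 3-colorable. Hence some set $E$ of at least $tn/600$ usable pairs is disjoint from $\varphi(E)$.

Condition on $G$ outside $E$. The events $G(e)\ne G(\varphi(e))$, for $e\in E$, are then independent with probability $1/2$. By Hoeffding's inequality, fewer than $|E|/4$ of them occur with probability at most $e^{-tn/4800}$. At most $n^{2t}$ maps move $t$ vertices, and $\sum_{t\ge1}n^{2t}e^{-tn/4800}=o(1)$. ∎

## Appendix C. Proof of Proposition 4.1

*Proof.* The triplet error equals $\frac12-\frac12\mathbb E[TS]$. Consider $n$ points with zero self-dissimilarities and i.i.d. uniform dissimilarities in $[1,2]$ between distinct points. Put
$$G_n=\mathbb E\max_{\mathbf u}\ n^{-3}\sum_{i,j,j'}T(i,j,j')\,S(u_i,u_j,u_{j'}).$$

**Step 1: Reduce to $G_B$.** For a fixed configuration, the normalized sum has mean $O(1/n)$. It changes by $O(n^{-2})$ when one dissimilarity changes. By Fact 1, configurations give $n^{O(mn)}$ different comparison tables. McDiarmid's inequality and a union bound show that $G_n=O(\sqrt{m\log n/n})$, which tends to 0.

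Draw such a random teacher on $[N]$, and extend it to $[N]\times[0,1]$ by ignoring the second coordinate. As $N\to\infty$, a batch of any fixed size has distinct first coordinates with probability tending to 1. Proposition 3.1, applied with arbitrarily large batch sizes, gives $\liminf_N\mathbb EL^*\ge1/2$. On the other hand, $\mathbb E\widehat L^*_B\to(1-G_B)/2$. By averaging over teachers, it suffices to show that $G_B\ge c\sqrt{m/B}$.

**Step 2: Fit the batch.** Let $s=\lfloor B/(4(m-1))\rfloor$, and let $\eta>0$ be small. Place $s$ points at each of the locations $\pm\eta e_l$, for $l<m$. These form a set $K$ with $B/4\le|K|\le B/2$. Place each other point $i$ at $3^ie_m+\eta w_i$, where $w_i\in\{\pm1\}^{m-1}\times\{0\}$ will be chosen.

The only comparisons that depend on the $w_i$ have their reference point outside $K$ and both compared points in $K$. All other triples make a non-negative contribution in expectation.

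Fix $i\notin K$. The points of $K$ lie at two possible distances from $i$. Put $h_j=1$ for the far ones and $h_j=-1$ for the near ones. Then $S(u_i,u_j,u_{j'})=(h_j-h_{j'})/2$, and
$$\sum_{j,j'\in K}T(i,j,j')\,S(u_i,u_j,u_{j'})=\sum_{j\in K}h_jR_j,\qquad R_j=\sum_{j'\in K}T(i,j,j').$$
The $R_j$ form a uniform permutation of $-|K|+1,-|K|+3,\dots,|K|-1$.

Pair the points $j$ at $\eta e_l$ with the points $j'$ at $-\eta e_l$. The best $w_i$ gives
$$\sum_{l<m}\Big|\sum_{(j,j')\text{ paired along }e_l}(R_j-R_{j'})\Big|.$$
Random swaps within pairs preserve the law of the $R_j$. By the Khintchine and Cauchy–Schwarz inequalities, each of the $m-1$ terms has expectation at least $\sqrt{s/2}\ \mathbb E|R_j-R_{j'}|\ge c\sqrt s\,B$. Summing over the at least $B/2$ points $i$ gives
$$G_B\ge c\,(m-1)\sqrt s/B\ge c'\sqrt{m/B}.\qquad∎$$
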